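# Certifying the Tightness of Variational Bounds for Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variational lower bound on a log-likelihood is usually shown to be accurate by exhibiting an upper bound close to it. We ask the converse question: when the lower bound is accurate, can a close upper bound always be found efficiently? We require the distance between the bounds to be at most a constant times the true error of the lower bound, on every input. Consider a positive model of bounded degree, approximated by a forest in which nodes have at most $b$ children, branches contract total variation distance by a factor $\theta$, and transition probabilities are bounded away from zero. Assuming P ≠ NP, such an upper bound can be computed in polynomial time if and only if $b\theta^4<1$. This range extends past the Kesten-Stigum threshold $b\theta^2=1$. For $b\theta^4>1$, the best attainable factor on forests of depth $D$ is of order $(b\theta^4)^D$. For dinucleotide phylogenetic HMM models, we attain a constant factor on both sides of the threshold, independent of the number of species and the length of the alignment.

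**Key words:** algorithms, computational complexity, graphical models, phylogenetic trees, variational inference.

## 1. INTRODUCTION

THE LIKELIHOOD OF AN ALIGNMENT is easy to compute when its sites evolve independently. Once substitution rates depend on neighboring nucleotides, as in the model of Siepel and Haussler (2003), the standard exact algorithms take time exponential in the number of species. Jojic et al. (2004) therefore replaced the posterior distribution by a tractable distribution $Q$, which yields a lower bound. Wexler and Geiger (2008) used the same $Q$ to obtain an upper bound, and took the distance between the two as an error bar.

A narrow error bar proves that $Q$ is good. A wide one is ambiguous, because the fault may lie with either bound. In this paper, we ask whether the ambiguity can be removed. We say that an upper bound has *ratio* $C$ if the error bar is never more than $C$ times the true error of the lower bound. That error is the KL divergence of $Q$ from the posterior. The task is thus to approximate a divergence within a constant factor when only one of the two distributions is tractable.

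Known results do not give this guarantee. Upper bounds based on convexity and Hölder's inequality are well developed (Minka, 2005; Wainwright et al., 2005; Liu and Ihler, 2011), but Section 2.2 shows that the power-mean and tree-reweighted bounds have unbounded ratio. Cosson and Shah (2021) bound the error relative to the log-partition function, which can be large even when $Q$ is nearly exact. Jain et al. (2019) give worst-case additive bounds for the best product distribution. Feng and Fu (2025) approximate the KL divergence between two Ising models to any relative accuracy, but they assume sampling and counting oracles for both.

Our main result locates the threshold for a constant ratio at $b\theta^4=1$, and determines the order of the best ratio above it. The algorithm places no restriction on the strength of the interactions that $Q$ omits. The closest earlier work is the concentration inequality of Shriver (2019) for Markov chains on trees. It controls exponential moments as for independent variables when $b\theta^2<1$, and Shriver shows that this control fails above that threshold, which is the one of Kesten and Stigum (1966). We go further by showing that the part of a sparse function responsible for the failure can be summed exactly. The remainder involves two lineages at a time, so $\theta$ is replaced by $\theta^2$.

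Section 2 defines the models and the ratio. Section 3 constructs the upper bound and proves the matching hardness result. Section 4 treats phylogenetic HMM models, and Section 5 discusses limitations. A lemma on a single tree is proved in the appendix.

## 2. PRELIMINARIES

We first describe the motivating model (Section 2.1), and then the general setting and the guarantee that we seek (Section 2.2).

### 2.1. Phylogenetic HMM model

The dinucleotide model has one nucleotide for every site and every node of a rooted binary species tree. Its distribution depends on the preceding nucleotide of the same species, and on the nucleotides of the parent species at these two sites. The leaves are observed. We assume that all local probabilities are positive, as they are for an irreducible rate matrix and positive branch lengths.

Wexler and Geiger (2008) cut the alignment into blocks of $k$ sites, and split each potential that crosses a cut. Under the resulting $Q$ the blocks are independent. Each block is a Markov chain on the internal nodes of the tree, whose states are strings of at most $k$ nucleotides.

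### 2.2. Variational bounds and their ratio

Let $x=(x_1,\ldots,x_n)$ be hidden variables with values in $\{0,\ldots,q-1\}$, and let $y$ be the data. The approximating distribution is

$$Q(x)=\prod_v Q_v(x_v\mid x_{\mathrm{pa}(v)})$$

on a rooted forest of depth at most $D$, in which each node has at most $b$ children. Roots have no conditioning variable. We assume that all entries of $Q_v$ are at least $\delta>0$, and that any two distributions $Q_v(\cdot\mid c)$ and $Q_v(\cdot\mid c')$ are within total variation distance $\theta<1$. Parents are numbered before their children, and $T_v$ is the subtree rooted at $v$. Expectations are under $Q$ unless indicated.

The model is written as

$$P(y,x)=Q(x)e^{f(x)},\qquad f(x)=\sum_i f_i(x_{S_i}).$$

Each set $S_i$ has at most $r$ variables, and each variable lies in at most $d$ sets. The real tables $f_i$ are arbitrary. Every positive model of bounded degree has this form: take as terms its log-potentials and the functions $-\log Q_v$.

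The variational lower bound (Jordan et al., 1999) is $L=\mathbb Ef$. Its error is

$$\log P(y)-L=\mathrm{KL}\big(Q\,\|\,P(\cdot\mid y)\big)=\Lambda(f),\qquad\text{where }\ \Lambda(g)=\log\mathbb E\,e^{g-\mathbb Eg}.$$

An upper bound $U$ has ratio $C$ on a class of inputs if every input in the class satisfies

$$\Lambda(f)\le U-L\le C\,\Lambda(f).\tag{1}$$

Two examples show that standard bounds fail Eq. 1. With $n$ factors and a scaling constant tending to infinity, the bound of Wexler and Geiger (2008, Eq. 5) becomes $\log\big(\frac1n\sum_i\mathbb Ee^{nf_i}\big)$. For independent uniform signs and $f_i=\epsilon x_i$, its ratio is $\log\cosh(n\epsilon)/(n\log\cosh\epsilon)$, which tends to $n$ as $\epsilon\to0$.

Next, let $Q$ be a chain of three uniform signs with neighbor correlation $\theta>0$, and let $f=\epsilon x_1x_3$. Then $L=\epsilon\theta^2$ and $\Lambda(f)\le\epsilon^2/2$. Pseudomarginals with correlation $\theta$ on all three edges give the tree-reweighted objective the value $\epsilon\theta$, whatever the tree weights. The ratio of that bound is therefore at least $2\theta(1-\theta)/\epsilon$.

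Write $\operatorname{osc}g=\max g-\min g$. We use the following standard facts. The functional $\Lambda$ is nonnegative, convex, and additive over independent summands. It does not increase when $g$ is replaced by a conditional expectation, and $|\Lambda(g)-\Lambda(g')|\le\operatorname{osc}(g-g')$. The lemma of Hoeffding (1963) states that $\Lambda(g)\le(\operatorname{osc}g)^2/8$. Finally, convexity with weights proportional to $\sigma_j$ shows that

$$\Lambda(tg_j)\le t^2\sigma_j^2\ \text{ for all }t,j\quad\Longrightarrow\quad\Lambda\Big(t\sum_jg_j\Big)\le t^2\Big(\sum_j\sigma_j\Big)^2.\tag{2}$$

## 3. A THRESHOLD FOR CERTIFYING VARIATIONAL BOUNDS

### 3.1. Upper bounds

We split $f$ into a part that follows the forest and a remainder. Lemma 2 handles the first part and Lemma 3 the second. Lemma 4 shows that the cost of the split is comparable to the true error.

For $t\ge0$, let $\psi(t)=\min(t^2,t)$. It satisfies $\psi(s+t)\le2\psi(s)+2\psi(t)$, and $\psi(ct)\le c^2\psi(t)$ for $c\ge1$.

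**Lemma 1.** *If $g$ takes finitely many values, each with probability at least $p$, then*

$$\tfrac p5\,\psi(\operatorname{osc}g)\le\Lambda(g)\le\psi(\operatorname{osc}g).$$

**Proof.** Let $t=\operatorname{osc}g$, which we may assume positive. The upper bound follows from $\Lambda(g)\le\min(t^2/8,t)$. The law of $g$ is a mixture in which one component, of weight $2p$, is uniform on the two extreme values. Concavity of the logarithm gives $\Lambda(g)\ge2p\log\cosh(t/2)$, and $\log\cosh(t/2)\ge\psi(t)/9$. ■

Call a function *tree-local* if it is a sum of functions of the pairs $(x_{\mathrm{pa}(v)},x_v)$. For such a function, the sum-product algorithm computes $\Lambda$ exactly. Hölder's inequality multiplies the argument of $\Lambda$ by a constant, which in general can increase its value by an unbounded factor. For tree-local functions it cannot.

**Lemma 2.** *If $g$ is tree-local and $|t|\ge1$, then $\Lambda(tg)\le12\,\delta^{-2}t^2\Lambda(g)$. This holds for every forest and all finite state spaces.*

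**Proof.** Reveal the variables in order. By the Markov property, the martingale differences of $g$ have the form $z_v(x_{\mathrm{pa}(v)},x_v)$. Thus $g-\mathbb Eg=\sum_vz_v$ and $\mathbb E[z_v\mid x_{\mathrm{pa}(v)}]=0$. Let $m_v=\max_c\operatorname{osc}z_v(c,\cdot)$. Applying Lemma 1 to one variable at a time gives

$$\Lambda(tg)\le\sum_v\psi(|t|m_v)\le t^2\sum_v\psi(m_v).\tag{3}$$

It remains to show that $\sum_v\psi(m_v)\le12\delta^{-2}\Lambda(g)$. Define

$$M_v(a)=\log\mathbb E\Big[\exp\sum_{w\in T_v\setminus\{v\}}z_w\ \Big|\ x_v=a\Big].$$

Let $\kappa_v(c)\ge0$ be the value of $\Lambda$ for the function $z_v(c,\cdot)+M_v$ under $Q_v(\cdot\mid c)$, and let $\bar\kappa_v=\max_c\kappa_v(c)$. Then $M_v(a)$ is the sum of $\kappa_w(a)+\mathbb E[M_w(x_w)\mid x_v=a]$ over the children $w$ of $v$. Iterating gives

$$M_v(a)=\sum_{w\in T_v\setminus\{v\}}\mathbb E[\kappa_w(x_{\mathrm{pa}(w)})\mid x_v=a],\qquad\Lambda(g)=\sum_w\mathbb E\,\kappa_w(x_{\mathrm{pa}(w)})\ge\delta\sum_w\bar\kappa_w.$$

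Each transition contracts oscillations by a factor of at most $1-\delta$. Hence the term of $w$ in $M_v$ has oscillation at most $(1-\delta)^j\bar\kappa_w$, where $j$ is the distance from $v$ to $\mathrm{pa}(w)$. Summing over the ancestors of each $w$ gives $\sum_v\operatorname{osc}M_v\le\delta^{-1}\sum_w\bar\kappa_w$. By Lemma 1,

$$\psi(m_v)\le2\max_c\psi\big(\operatorname{osc}(z_v(c,\cdot)+M_v)\big)+2\operatorname{osc}M_v\le10\,\delta^{-1}\bar\kappa_v+2\operatorname{osc}M_v.$$

Therefore $\sum_v\psi(m_v)\le12\delta^{-1}\sum_v\bar\kappa_v\le12\delta^{-2}\Lambda(g)$. ■

We now extract a tree-local part from an arbitrary function $g$. For $1\le a<q$, let

$$\xi_{v,a}=\mathbf 1\{x_v=a\}-Q_v(a\mid x_{\mathrm{pa}(v)}),\qquad\nabla_{v,a}g=\mathbb E[g\mid x_{<v},x_v=a]-\mathbb E[g\mid x_{<v},x_v=0].$$

The martingale expansion of $g$ is $g=\mathbb Eg+\sum_{v,a}\xi_{v,a}\nabla_{v,a}g$. Each $\nabla_{v,a}g$ is a function of $x_{<v}$. Expanding it in the same way gives

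$$g=\mathbb Eg+\ell_g+\sum_{u<v}\sum_{a,c}\xi_{u,c}\,\xi_{v,a}\nabla_{u,c}\nabla_{v,a}g,\qquad\ell_g=\sum_{v,a}\xi_{v,a}\,\mathbb E\nabla_{v,a}g.\tag{4}$$

The function $\ell_g$ is tree-local. The remainder is governed by

$$\rho=\Big(\sum_{j=0}^D(b\theta^4)^{j/2}\Big)^2.$$

**Lemma 3.** *Let $g=\sum_ig_i(x_{S_i})$, where $|S_i|\le r$ and each variable lies in at most $d$ sets. Let $w_i=\operatorname{osc}g_i$. For every real $t$,*

$$\Lambda\big(t(g-\ell_g)\big)\le\frac{4q^4r^7d}{(1-\theta)^2}\,\rho\,t^2\sum_iw_i^2.$$

**Proof.** Let $h_i(v)$ be the least distance from $v$ to a member of $S_i\cap T_v$, or infinity if there is none. We first show that, for $u<v$,

$$|\nabla_{u,c}\nabla_{v,a}g_i|\le2r^2\theta^{h_i(u)+h_i(v)}w_i.\tag{5}$$

Average $g_i$ over the variables of $T_v$, once starting from $x_v=a$ and once from $x_v=0$, and let $g'$ be the difference. It depends only on $x_{S_i\setminus T_v}$. Couple the two chains optimally on each branch. They disagree at a given node at distance $h$ with probability at most $\theta^h$, so $|g'|\le r\theta^{h_i(v)}w_i$.

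Given $x_{<v}$, the variables outside $T_v$ are independent of those inside. Thus $\nabla_{v,a}g_i=\mathbb E[g'\mid x_{<v}]$, and $\nabla_{u,c}\nabla_{v,a}g_i=\nabla_{u,c}g'$. The same coupling, applied at $u$ to $g'$, proves Eq. 5.

Fix $a,c$ and two distances $h,k\le D$. The corresponding part of the remainder in Eq. 4 is

$$F=\sum_{u<v}\xi_{u,c}\,\xi_{v,a}A_{uv},\qquad A_{uv}=\sum_{i:\ h_i(v)=h,\ h_i(u)=k}\nabla_{u,c}\nabla_{v,a}g_i.$$

Here $A_{uv}$ depends only on $x_{<u}$. Let $\bar A_{uv}=\max|A_{uv}|$. For each $i$, at most $r$ nodes have a given finite value of $h_i$. For each $v$, at most $db^h$ indices have $h_i(v)=h$. Eq. 5 and the Cauchy-Schwarz inequality give

$$\sum_v\Big(\sum_u\bar A_{uv}\Big)^2\le4r^6\theta^{2(h+k)}\sum_v\Big(\sum_{i:\,h_i(v)=h}w_i\Big)^2\le4r^7d\,\theta^{2(h+k)}b^h\sum_iw_i^2.\tag{6}$$

By the same count, $\sum_u(\sum_v\bar A_{uv})^2$ obeys this bound with $b^k$ in place of $b^h$.

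Write $F=\sum_v\xi_{v,a}B_v$, where $B_v=\sum_{u<v}\xi_{u,c}A_{uv}$. Hoeffding's lemma, applied successively, gives

$$\Lambda(tF)\le\frac{t^2}8\sum_v\Big(\sum_u\bar A_{uv}\Big)^2.$$

To exchange the roles of $u$ and $v$, we use a decoupling argument (de la Peña and Giné, 1999). Since $|\xi_{v,a}|\le1$ and its conditional mean is zero, $\mathbb E[e^{2t\xi_{v,a}B_v}\mid x_{<v}]\le\cosh(2tB_v)$. Hence $\mathbb E[e^{2tF}/\prod_v\cosh(2tB_v)]\le1$. With independent uniform signs $\varepsilon_v$, the Cauchy-Schwarz inequality gives

$$(\mathbb Ee^{tF})^2\le\mathbb E\prod_v\cosh(2tB_v)=\mathbb E_\varepsilon\,\mathbb E\exp\Big(2t\sum_u\xi_{u,c}\sum_{v>u}\varepsilon_vA_{uv}\Big).$$

For fixed signs, the inner sum depends only on $x_{<u}$. Hoeffding's lemma now yields

$$\Lambda(tF)\le\frac{t^2}4\sum_u\Big(\sum_v\bar A_{uv}\Big)^2.$$

Taking the better of the two estimates,

$$\Lambda(tF)\le t^2r^7d\,\theta^{2(h+k)}b^{\min(h,k)}\sum_iw_i^2.$$

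We sum over $a,c,h,k$ using Eq. 2. The lemma follows because

$$\sum_{h,k\le D}\theta^{h+k}b^{\min(h,k)/2}\le\frac{2\sqrt\rho}{1-\theta}.\qquad■$$

The next lemma bounds the true error from below by local quantities. Feng et al. (2025) give a related bound on total variation distance in terms of the largest parameter difference. Here the contributions of all variables must add. Let $\omega_v$ be the largest change in $f$ that can be caused by changing $x_v$ alone.

**Lemma 4.** *There is a constant $C_0=C_0(b,r,d,\delta)$ such that $\sum_v\psi(\omega_v)\le C_0\Lambda(f)$.*

**Proof.** Join two variables if they are adjacent in the forest or lie in a common $S_i$. This graph has degree at most $m=b+1+dr$, so its nodes can be partitioned into $m+1$ independent sets. Fix one such set $I$, and condition on all other variables. The variables of $I$ become independent, and $f$ becomes a sum of functions of one variable each. By Jensen's inequality,

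$$\Lambda(f)\ge\mathbb E\log\mathbb E[e^f\mid x_{I^c}]-\mathbb Ef=\sum_{v\in I}\mathbb E\Lambda_v,$$

where $\Lambda_v\ge0$ is the conditional value of $\Lambda$ for the function of $x_v$.

With probability at least $\delta^m$, the neighbors of $v$ take values for which this function has oscillation $\omega_v$. Every conditional probability of $x_v$ is at least $\delta^{b+1}$. Lemma 1 gives $\mathbb E\Lambda_v\ge\delta^{m+b+1}\psi(\omega_v)/5$. Summing over the $m+1$ sets completes the proof. ■

Before combining the lemmas, we must remove cancellations between terms of $f$. Let $x^{S}$ agree with $x$ on $S$ and be zero elsewhere. Möbius inversion gives

$$f=\sum_Sf_S,\qquad f_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(x^{S'}).$$

The function $f_S$ vanishes unless $S$ lies in some $S_i$, so each variable occurs in at most $2^rd$ nonzero terms. Let $w_S=\operatorname{osc}f_S$, and set

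$$g=\sum_{w_S\le1}f_S,\qquad\Sigma_2=\sum_{w_S\le1}w_S^2,\qquad\Sigma_1=\sum_{w_S>1}w_S,\qquad C_1=\frac{2^{r+2}q^4r^7d}{(1-\theta)^2}.$$

**Theorem 1 (upper bound).** *Fix $q,r,d,b,\theta,\delta$. The number*

$$U=L+\tfrac12\Lambda(2\ell_g)+2C_1\rho\,\Sigma_2+\Sigma_1\tag{7}$$

*is an upper bound on $\log P(y)$ with ratio $O(\rho)$, and is computable in $O(n(D+1)^2)$ arithmetic operations. The ratio is $O(1)$ if $b\theta^4<1$, is $O((D+1)^2)$ if $b\theta^4=1$, and is $O((b\theta^4)^D)$ if $b\theta^4>1$.*

**Proof.** We have $|\Lambda(f)-\Lambda(g)|\le\Sigma_1$. Convexity and Lemma 3 give

$$\Lambda(g)\le\tfrac12\Lambda(2\ell_g)+\tfrac12\Lambda\big(2(g-\ell_g)\big)\le\tfrac12\Lambda(2\ell_g)+2C_1\rho\,\Sigma_2,$$

so $U\ge\log P(y)$.

For $v\in S$, pairing the subsets that differ only in $v$ shows that $w_S\le2^r\omega_v$. By Lemma 4,

$$\Sigma_1+\Sigma_2=\sum_S\psi(w_S)\le8^rd\,C_0\,\Lambda(f).$$

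Next, $\ell_g/2$ is the average of $g$ and $\ell_g-g$. Lemma 2, convexity, and Lemma 3 give

$$\Lambda(2\ell_g)\le192\,\delta^{-2}\Lambda(\ell_g/2)\le96\,\delta^{-2}\big(\Lambda(f)+\Sigma_1+C_1\rho\,\Sigma_2\big).$$

Since $\rho\ge1$, every term of $U-L$ is $O(\rho)\Lambda(f)$.

There are $O(n)$ nonzero terms $f_S$. Each contributes to $\ell_g$ only at the at most $r(D+1)$ nodes on the paths from $S$ to the roots. Each contribution is a sum-product computation on these paths. One more pass over the forest computes $\Lambda(2\ell_g)$. ■

For rational inputs, one may round $\rho$ up and replace $\Lambda(2\ell_g)$ by the sum $\sum_v\psi(2m_v)$ of Eq. 3. The proof of Lemma 2 shows that the guarantee is preserved. The bound then takes polynomial time in the bit model.

### 3.2. Hardness of tighter bounds

We now show that no efficient method improves the threshold of Theorem 1. The reduction uses a group of trees as one real variable that is cheaper to move up than down. Weak couplings between groups then cause a sudden jump in the likelihood if a given graph has a large independent set. Discontinuous transitions were used as a source of hardness by Goldberg and Jerrum (2012). Our additional task is to keep the error very small when the jump does not occur.

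Fix $b$ and $\theta<1$ with $b\theta^4\ge1$. Constants in this section depend only on these two numbers. Consider a complete $b$-ary tree of signs $x_v=\pm1$. The root has mean $-1/2$, and each child equals its parent with probability $(1+\theta)/2$.

Let $|v|$ be the depth of $v$, and let $\bar x_v=x_v-\mathbb Ex_v$. Define $\zeta_v=x_v-\theta x_{\mathrm{pa}(v)}$, and $\zeta_v=\bar x_v$ at the root. Counting each node as its own ancestor, we have

$$\bar x_s=\sum_{v\text{ ancestor of }s}\theta^{|s|-|v|}\zeta_v,\qquad\mathbb E\exp\sum_vc_v\zeta_v\le\exp\Big(\tfrac12\sum_vc_v^2\Big).\tag{8}$$

The inequality holds for all real $c_v$, by successive use of Hoeffding's lemma. The normalized sum at depth $j$ is

$$W_j=(b\theta)^{-j}\sum_{|s|=j}\bar x_s=\sum_{|v|\le j}(b\theta)^{-|v|}\zeta_v.\tag{9}$$

The following lemma is proved in the appendix.

**Lemma 5.** *There are constants $0<\alpha_+<\alpha_-$ and $t_*,s_*>0$ with the following properties. Let $J(z)=\alpha_+z^2/2$ for $z\ge0$, and $J(z)=\alpha_-z^2/2$ for $z<0$.*

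*(a) If $Z$ is the average of $K$ independent copies of $W_j$, and $0<\tau<1$, then $\mathbb Ee^{\tau KJ(Z)}\le2/(1-\tau)$.*

*(b) Let $Q^*$ be the law of a tree of depth $D$, reweighted by $e^{t_*W_D}$. Then $\mathbb E_{Q^*}W_j\to s_*$ as $j\to\infty$, uniformly in $D\ge j$. The KL divergence of $Q^*$ from the original law tends to $\alpha_+s_*^2/2$ as $D\to\infty$.*

The asymmetry of $J$ makes it hard to compare with a quadratic form.

**Lemma 6.** *There are an integer $\Delta$ and constants $\epsilon,\tau\in(0,1)$ for which the following two cases are NP-hard to distinguish. The input is a rational positive semidefinite $N\times N$ matrix $B$ with at most $\Delta$ nonzero entries per row, each of absolute value at most $\Delta$.*

*YES: Some set $S$ with $|S|\ge\epsilon N$ has $\mathbf 1_S^TB\mathbf 1_S\ge(\alpha_++\epsilon)|S|$.*

*NO: Every $z\in\mathbb R^N$ has $z^TBz\le2\tau^2\sum_iJ(z_i)$.*

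**Proof.** We use three known results.

1. There are rational constants $0<\nu_0<\nu_1$ such that, for $N$-node graphs of some bounded degree, it is NP-hard to distinguish independence number at least $\nu_1N$ from independence number at most $\nu_0N$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).
2. If a graph has adjacency matrix $A$ and independence number $m$, then $(\mathbf 1^Tz)^2\le m\,z^T(I+A)z$ for all $z\ge0$ (Motzkin and Straus, 1965).
3. For fixed $\gamma>0$ and large $N$, one can construct in polynomial time a regular graph of bounded degree whose normalized adjacency matrix $H$ satisfies $\|H-\mathbf 1\mathbf 1^T/N\|\le\gamma$ (Alon, 2021).

Take $\gamma=(\nu_1-\nu_0)/4$, and let

$$M=H-\tfrac12(\nu_0+\nu_1)(I+A).$$

An independent set $S$ of size at least $\nu_1N$ has $\mathbf 1_S^TM\mathbf 1_S\ge\gamma|S|$. If the independence number is at most $\nu_0N$, then $z^TMz\le-\gamma\|z\|^2$ for all $z\ge0$. In that case, split a general vector into its positive and negative parts $z_+$ and $z_-$. Since $\|M\|$ is bounded, there is a constant $C$ with

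$$z^TMz\le-\tfrac\gamma2\|z_+\|^2+C\|z_-\|^2.$$

Choose a small rational $\eta>0$ and a rational $\beta\in[\alpha_+,\alpha_++\eta\gamma/4]$, and set $B=\beta I+\eta M$. For small $\eta$, this matrix is positive semidefinite. The first case gives YES with $\epsilon=\min(\nu_1,\eta\gamma)$. In the second case,

$$z^TBz\le(\alpha_+-\eta\gamma/4)\|z_+\|^2+(\alpha_++\eta\gamma/4+\eta C)\|z_-\|^2.$$

For small $\eta$, the two coefficients are strictly below $\alpha_+$ and $\alpha_-$, respectively. This gives NO for some $\tau<1$. ■

**Theorem 2 (hardness).** *Fix $b\ge2$ and an algebraic number $\theta\in(0,1)$ with $b\theta^4\ge1$. Unless P = NP, there is a constant $c>0$ such that, for every $D$, no polynomial-time upper bound has ratio*

$$c\sum_{j=0}^D(b\theta^4)^j$$

*on forests of depth $D$. This holds with $q=2$, $r=2$, $d=1$, and $\delta=\min(1/4,(1-\theta)/2)$. When the depth is unrestricted, a ratio of $\Omega(\log n)$ is NP-hard for $b\theta^4=1$, and a ratio of $n^{\Omega(1)}$ is NP-hard for $b\theta^4>1$.*

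**Proof.** No upper bound has ratio below one, so by decreasing $c$ we may assume that $D$ is large. Let $B$ be as in Lemma 6. Fix $j_0$ with $b^{j_0}\ge\Delta$, and put

$$R=\sum_{j=0}^{D-j_0}(b\theta^4)^j,\qquad p_j=\frac{(b\theta^4)^j}{R}\quad(0\le j\le D-j_0).$$

Let $K$ be the largest power of $b$ not exceeding $c_0R$, where $c_0$ is a small constant chosen below. We construct an input with $\Lambda(f)=\Omega(KN)$ in the YES case and $\Lambda(f)=O(N)$ in the NO case.

*Construction.* The forest has $N$ left groups and $N$ right groups, each consisting of $K$ independent trees of depth $D$. Within a group, name each node of depth $j$ by a word of length $\log_bK+j$ over $b$ letters. The first $\log_bK$ letters identify the tree, and the rest give the path from its root. Let $\tilde s$ be the reversal of the entire word $s$.

Join left group $i$ to right group $i'$ when $B_{ii'}\ne0$. This bipartite graph has a proper edge coloring with $\Delta$ colors. Identify the colors with distinct words of length $j_0$. For an edge $e=(i,i')$ of color $\pi$, write $x$ and $x'$ for the variables of its two groups, and define

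$$G_{e,j}=(b\theta^2)^{-j}\theta^{-2j_0}\sum_{|s|=j}\bar x_{s\pi}\,\bar x'_{\tilde s\pi},\qquad f=\sum_eB_e\sum_jp_jG_{e,j}.\tag{10}$$

Within a group, the node $s\pi$ determines $s$, $j$, and $e$. Hence each variable occurs in at most one product. Also $\mathbb Ef=0$.

*The YES case.* Let $Q'$ give the law $Q^*$ to every tree in the left and right groups indexed by $S$, and leave the other trees unchanged. By symmetry, a node $v$ has $\mathbb E_{Q^*}\bar x_v=\theta^{|v|}\mathbb E_{Q^*}W_{|v|}$. Therefore

$$\mathbb E_{Q'}f=K\,\mathbf 1_S^TB\mathbf 1_S\sum_jp_j\big(\mathbb E_{Q^*}W_{j+j_0}\big)^2.$$

As $D\to\infty$, each fixed $p_j$ tends to zero, so by Lemma 5(b) the last sum is at least $s_*^2-o(1)$. The same lemma gives $\mathrm{KL}(Q'\|Q)=K|S|(\alpha_+s_*^2+o(1))$. By Jensen's inequality, for large $D$,

$$\Lambda(f)\ge\mathbb E_{Q'}f-\mathrm{KL}(Q'\|Q)\ge K|S|\big(\epsilon s_*^2-o(1)\big)\ge c_1KN,\tag{11}$$

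where $c_1>0$ is a constant.

*The NO case.* Let $Z_{i,j}$ be the average of $W_j$ over left group $i$, and let $Z'_{i,j}$ be its average over right group $i$. We compare $f$ with

$$F=\sum_jp_jF_j,\qquad F_j=K\sum_{i,i'}B_{ii'}Z_{i,j}Z'_{i',j}.$$

Since $B$ is positive semidefinite, $2z^TBz'\le z^TBz+z'^TBz'$. Thus $F_j\le\tau^2K\sum_i[J(Z_{i,j})+J(Z'_{i,j})]$. Also $\mathbb EF_j=0$. Lemma 5(a), independence of the groups, and convexity over $j$ give

$$\Lambda(F/\tau)\le2N\log\frac2{1-\tau}.\tag{12}$$

The difference is $f-F=\sum_eB_eE_e$, where for $e=(i,i')$,

$$E_e=\sum_jp_j\big(G_{e,j}-KZ_{i,j}Z'_{i',j}\big).$$

By Eqs. 8 and 9, this is a bilinear form $\zeta^T\Gamma\zeta'$ in the variables of the two groups. We bound the Frobenius norm of $\Gamma$.

Fix $j$ and depths $h,k\le j+j_0$. For nodes with $|u|=h$ and $|v|=k$, let $\mathcal N_{uv}$ count the nodes $s$ of depth $j$ for which $u$ is an ancestor of $s\pi$ and $v$ is an ancestor of $\tilde s\pi$. The coefficient of $\zeta_u\zeta'_v$ in $G_{e,j}$ is $b^{-j}\theta^{-h-k}\mathcal N_{uv}$. The entries of $\mathcal N$ sum to $Kb^j$, and their mean is $b^{j-h-k}/K$. There are two cases.

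- If $h>j$ or $k>j$, then $u$ or $v$ determines $s$. All entries of $\mathcal N$ are zero or one, and $KZ_{i,j}Z'_{i',j}$ contributes nothing.
- If $h,k\le j$, then $KZ_{i,j}Z'_{i',j}$ has coefficient $(b\theta)^{-h-k}/K$. Subtracting it amounts to subtracting the mean from each entry of $\mathcal N$. Now $u$ prescribes a prefix of $s$, and $v$ prescribes a suffix. If these do not overlap, all entries equal the mean. If they overlap, all entries are zero or one.

In both cases the resulting matrix has squared Frobenius norm at most $Kb^j$. The block of $\Gamma$ at depths $h,k$ therefore has Frobenius norm at most

$$\sqrt K\sum_{j\ge\max(h,k)-j_0}p_j\,(b\theta^4)^{-j/2}\,\theta^{2j-h-k}.$$

Over the range $h,k\le j+j_0$, the weights $\theta^{2j-h-k}$ have bounded sum in $j$ and bounded sum in $(h,k)$. The Cauchy-Schwarz inequality gives, for a constant $C_2$,

$$\|\Gamma\|_F^2\le C_2K\sum_jp_j^2(b\theta^4)^{-j}=C_2K/R\le C_2c_0.\tag{13}$$

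We now use the usual Gaussian comparison (Vershynin, 2018, Section 6.2). Let $\chi,\chi'$ be independent standard Gaussian vectors. Applying Eq. 8 to $\zeta$ and then to $\zeta'$ gives

$$\mathbb Ee^{tE_e}\le\mathbb Ee^{t\chi^T\Gamma\chi'}=\det(I-t^2\Gamma^T\Gamma)^{-1/2}\le\big(1-t^2\|\Gamma\|_F^2\big)^{-1/2},$$

provided that $t^2\|\Gamma\|_F^2<1$. By Eq. 13, we can choose $c_0$ so that $\Lambda(tE_e)\le1$ for all $|t|\le\Delta^2/(1-\tau)$.

Each color has at most $N$ edges, and their errors $E_e$ are independent. Apply convexity with weight $\tau$ on $F/\tau$ and weight $(1-\tau)/\Delta$ on each color. With Eq. 12, this gives

$$\Lambda(f)\le\tau\Lambda(F/\tau)+(1-\tau)N\le c_2N.\tag{14}$$

*Conclusion.* By Eqs. 11 and 14, an upper bound with ratio less than $c_1K/c_2$ distinguishes the two cases. Moreover, $K=\Theta\big(\sum_{j\le D}(b\theta^4)^j\big)$. The construction has $n=O(NKb^D)$ variables. Taking $D=\lceil\log_bN\rceil$ gives $n=O(N^3)$, which proves the claims for unrestricted depth.

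If $\theta$ is irrational, round it down and round the tables, both to precision $n^{-4}$. Since $|f|=O(n)$, this changes $\Lambda(f)$ by $o(1)$. Finally, subtracting a constant from each term of $f$ leaves $\Lambda(f)$ unchanged. It turns each omitted factor into the probability of an observed child of two nodes, so the input is a Bayesian network. ■

In Eq. 10, the conditional mean of $f$ given any one tree is zero. Hence $Q$ is a fixed point of the structured mean field updates, and the hardness persists for distributions on which these updates have converged.

## 4. CERTIFIED BOUNDS FOR PHYLOGENETIC HMM MODELS

Phylogenetic trees often have short branches, which places them above the threshold. However, the reduction of Section 3.2 couples unrelated positions in different trees. In a phylogenetic HMM model, each omitted interaction joins adjacent blocks along the same branch. We use this property to obtain a constant ratio with no condition on $b\theta^4$.

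Let $X_1,\ldots,X_m$ be the hidden variables of the blocks, and let $f=\log P(y,x)-\log Q(x)$. Take $X_0$ and $X_{m+1}$ to be constant, and define

$$a_j=\mathbb E[f\mid X_j]-L,\qquad e_j=\mathbb E[f\mid X_j,X_{j+1}]-L,\qquad g_j=2e_j-a_j-a_{j+1}.$$

Two adjacent blocks together form a Markov chain on the species tree, with transition probabilities at least $\delta^2$. Every term of $f$ involves one node or branch, and at most two adjacent blocks. Averaging over an independent block preserves this property. Hence $a_j$, $e_j$, and $g_j$ are tree-local for the chain on blocks $j$ and $j+1$.

**Theorem 3 (phylogenetic upper bound).** *Consider a dinucleotide phylogenetic HMM model. Let $Q$ be any product, over blocks of $k$ sites, of Markov chains on the internal nodes with probabilities at least $\delta$. Then*

$$U=L+\tfrac12\sum_{j=0}^m\Lambda(g_j)\tag{15}$$

*is an upper bound on the log-likelihood with ratio at most $192\,\delta^{-4}$, for every tree and every alignment. For fixed $k$, it is computable in a number of operations linear in the size of the alignment.*

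**Proof.** Let $c_j=e_j-a_j-a_{j+1}$. The decomposition of Hoeffding (1948) for independent blocks reads

$$f-L=\sum_ja_j+\sum_jc_j,$$

and $c_j$ vanishes when either of its blocks is averaged out. It follows that $\sum_jg_j=2(f-L)$. The functions $g_j$ with even $j$ are independent, as are those with odd $j$. Applying convexity to these two classes, as in Janson (2004), gives $\Lambda(f)\le\frac12\sum_j\Lambda(g_j)$.

For the converse, average out every second block. What remains of $f-L$ is a sum of independent functions $a_j$, and averaging does not increase $\Lambda$. Likewise, averaging out every third block leaves a sum of independent functions $e_j$. Summing over the possible offsets gives

$$\sum_j\Lambda(a_j)\le2\Lambda(f),\qquad\sum_j\Lambda(e_j)\le3\Lambda(f).\tag{16}$$

Convexity, independence, and Lemma 2 give

$$\Lambda(g_j)\le\tfrac12\big[\Lambda(4e_j)+\Lambda(-2a_j)+\Lambda(-2a_{j+1})\big]\le12\,\delta^{-4}\big[8\Lambda(e_j)+2\Lambda(a_j)+2\Lambda(a_{j+1})\big].$$

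By Eq. 16, $\sum_j\Lambda(g_j)\le384\,\delta^{-4}\Lambda(f)$, which is the claimed ratio. The tables of $g_j$ are obtained from the branch marginals of $Q$, and each $\Lambda(g_j)$ requires one pruning pass over a pair of blocks. ■

The parameter $\delta$ need not decrease as the tree or the alignment grows. Suppose that the potentials defining $Q$ lie in $[\eta,1]$. A block has at most $k+1$ of them on each branch and at the root. A transition probability is proportional to a product of three functions, each varying by a factor of at most $\eta^{-(k+1)}$. Thus one may take $\delta=4^{-k}\eta^{3(k+1)}$.

The ratio is much smaller when the omitted dependence is weak. Fix $Q$ and a nonconstant $f$, replace $f$ by $tf$, and let $t\to0$. Since $\Lambda(tg)\sim t^2\operatorname{Var}(g)/2$, the ratio of Eq. 15 tends to

$$\frac{\sum_j\operatorname{Var}a_j+2\sum_j\operatorname{Var}c_j}{\sum_j\operatorname{Var}a_j+\sum_j\operatorname{Var}c_j}\le2.$$

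## 5. DISCUSSION

The error of a variational approximation can be determined within a constant factor even in models whose likelihood is hard to approximate. Theorems 1 and 2 show that this is governed by the approximating distribution. It is possible for mean field approximations ($\theta=0$), for products of chains ($b=1$), and for branching forests precisely when $b\theta^4<1$. For symmetric two-state substitution on a binary tree, with $\theta=e^{-2t}$, the critical branch length is $(\log2)/8$. This is half the Kesten-Stigum length.

The results have several limitations. The worst-case constants are large, and we have not evaluated the bounds on sequence data. At $b\theta^4=1$, we have placed the best ratio only between orders $D$ and $D^2$. The constants also deteriorate as $\delta\to0$, so the guarantees do not cover the deterministic constraints of genetic linkage models, for which Wexler and Geiger (2008) reported loose bounds.

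Eqs. 7 and 15 can be used alongside any other upper bound. The minimum of the two is valid, is at least as tight as the other bound, and retains the ratio proved here.

## 6. APPENDIX

### Proof of Lemma 5

Since $b\theta^2>1$, the series $\sum_j(b\theta^2)^{-j}$ converges. By Eqs. 8 and 9, $W_j$ is a martingale whose exponential moments are bounded uniformly in $j$. It converges to a limit $W$, together with all its moments, and $e^{tW_j}\to e^{tW}$ in $L^2$ for every $t$.

Let $\lambda_j(t)=\log\mathbb Ee^{tW_j}$ and $\lambda(t)=\log\mathbb Ee^{tW}$. Jensen's inequality gives $\lambda_j\le\lambda$. Applying Eq. 8 to $W-W_j$ gives

$$\lambda(t)\le|t|\max|W_j|+\frac{t^2}2\sum_{i>j}(b\theta^2)^{-i}$$

for every $j$. Hence $\lambda(t)/t^2\to0$ as $t\to\infty$.

We use the inequality of Griffiths et al. (1970): in a ferromagnetic pairwise Ising model with nonnegative fields, all third derivatives of the log-partition function with respect to the fields are nonpositive. By symmetry, they are nonnegative when all fields are nonpositive.

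Our tree is a ferromagnetic model with a negative field at the root. Reweighting by $e^{tW_j}$ with $t\le0$ adds nonpositive fields, so $\lambda_j'''(t)\ge0$ for $t\le0$. Integrating and passing to the limit gives

$$\lambda(t)\le\sigma^2t^2/2\quad\text{for }t\le0,\qquad\text{where }\sigma^2=\operatorname{Var}W>0.$$

We set $\alpha_-=1/\sigma^2$.

Next, write $W_j-\frac12=x_{\mathrm{root}}Y$. The variable $Y$ is independent of the root and has mean one. It is distributed as the uncentered normalized sum when the root is fixed to $+1$, so its third cumulant satisfies $\kappa_3(Y)\le0$ by the same inequality. With $\mu=\mathbb Ex_{\mathrm{root}}=-1/2$,

$$\kappa_3(W_j)=\mu\mathbb EY^3-3\mu\mathbb EY^2+2\mu^3=\mu\,\kappa_3(Y)-2\mu(1-\mu^2)\ge\tfrac34.$$

Thus $\lambda'''(0)\ge3/4$.

The function $2\lambda(t)/t^2$ therefore tends to $\sigma^2$ at zero, exceeds $\sigma^2$ for small positive $t$, and tends to zero at infinity. It attains its maximum over $t>0$ at some $t_*$. Call this maximum $1/\alpha_+$, so that $\alpha_+<\alpha_-$. Differentiating at $t_*$ gives

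$$s_*:=\lambda'(t_*)=t_*/\alpha_+,\qquad t_*s_*-\lambda(t_*)=\alpha_+s_*^2/2.\tag{17}$$

For part (a), we have $\lambda_j(t)\le t^2/(2\alpha_+)$ for $t\ge0$ and $\lambda_j(t)\le t^2/(2\alpha_-)$ for $t\le0$. Chernoff's bound on the two tails gives $\Pr(KJ(Z)\ge z)\le2e^{-z}$. Integrating,

$$\mathbb Ee^{\tau KJ(Z)}\le1+\frac{2\tau}{1-\tau}\le\frac2{1-\tau}.$$

For part (b), convergence in $L^2$ gives

$$\mathbb E_{Q^*}W_j=\frac{\mathbb E[W_je^{t_*W_D}]}{\mathbb Ee^{t_*W_D}}\longrightarrow\lambda'(t_*)=s_*$$

as $j\to\infty$, uniformly in $D\ge j$. The KL divergence equals $t_*\mathbb E_{Q^*}W_D-\lambda_D(t_*)$, and its limit is given by Eq. 17. ■
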